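\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\prob}{\textsc{EqCenter}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sim}{\mathcal{S}}

\begin{document}

\title{Tight Approximation Bounds for $\alpha$-Equitable $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-Equitable $k$-Center problem asks for a clustering in which no point is served more than $\alpha$ times worse than the points it regards as similar. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas introduced it, and for $\alpha\ge2$ gave an algorithm of cost at most $5\max\{R^*,R_m\}$. Here $R^*$ is the optimal cost and $R_m$ is the largest distance between similar points. We show that, unless P$=$NP, the best constant in this theorem is exactly $4$. Our algorithm has cost at most $2R^*+2\max\{R^*,R_m\}$, which also lowers the approximation ratio in the canonical setting of that paper from $10$ to $6$. As a function of $\alpha$, the constant we achieve is $\max\{3,2\alpha/(\alpha-1)\}$, and we prove that achieving any constant below $2\alpha/(\alpha-1)$ is NP-hard. The two bounds agree for every $\alpha\in[2,3]$. All results hold for both per-point and aggregate fairness, and neither the fairness constraints nor the number of centers is relaxed.
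\end{abstract}

\section{Introduction}

A center-based clustering selects a few representatives from a metric space and sends every point to one of them. The distance from a point to its representative measures how well that point is served, and the $k$-center objective is the largest of these distances. This objective is indifferent to how the service of one point compares with that of another. Two neighbors may be sent to clinics one minute and thirty minutes away, and the objective will not notice as long as somebody else has to travel for an hour.

Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas \cite{CDEST} proposed a model of individual fairness that excludes such outcomes, by bounding the ratio between the assignment distances of similar points. The constraint has an unusual effect: a center can be too close. A point that is served at a very short distance forces short distances on everyone who compares against it, and so it may have to be sent to a remote center. The main theorem of \cite{CDEST} copes with this at the price of a factor $5$, while the only lower bound given there is the factor $2$ inherited from $k$-center. In this paper we improve both bounds until they meet.

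\subsection{Formal problem definitions}

An instance consists of a finite metric space $(\C,d)$, an integer $k$, a rational number $\alpha$, and a \emph{similarity set} $\Sim_j\subseteq\C$ for each $j\in\C$. A solution is a set of centers $S\subseteq\C$ together with a map $\phi:\C\to S$. Writing $f(j)=d(j,\phi(j))$, its \emph{cost} is $\max_j f(j)$. A center need not be assigned to itself. Two fairness constraints are defined in \cite{CDEST}, each imposed on all $j$ with $\Sim_j\neq\emptyset$.
\begin{itemize}
\item \textbf{Per-Point Fairness ($PP$):}
\begin{equation}\label{PP}
f(j)\le\alpha\min_{j'\in\Sim_j}f(j').
\end{equation}
\item \textbf{Aggregate Fairness ($AG$):}
\begin{equation}\label{AG}
f(j)\le\frac{\alpha}{|\Sim_j|}\sum_{j'\in\Sim_j}f(j').
\end{equation}
\end{itemize}
We call a solution, or the function $f$, \emph{fair} if it satisfies the constraint under consideration. A fair solution with $|S|\le k$ is \emph{feasible}. The problems \prob-PP and \prob-AG ask for a feasible solution of minimum cost, and $R^*$ denotes this minimum. Constraint (\ref{PP}) implies (\ref{AG}), and the two coincide when $|\Sim_j|\le1$ for all $j$.

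We assume throughout that $\alpha\ge2$ and $k\ge2$. As shown in \cite{CDEST}, a feasible solution then always exists, whereas for $\alpha<2$ there may be none.

\subsubsection{The structure of the similarity sets $\Sim_j$}

Let $R_m=\max\{d(j,j'):j\in\C,\ j'\in\Sim_j\}$, with $R_m=0$ if all similarity sets are empty. Let $R^*_{unf}\le R^*$ be the optimal $k$-center cost without fairness constraints. Our algorithm accepts arbitrary similarity sets. To express its guarantee as an approximation ratio we use the following assumption, which \cite{CDEST} adopts from \cite{Brubach}.

\begin{assumption}\label{asm}
There is a constant $\psi$ such that $R_m\le\psi R^*_{unf}$.
\end{assumption}

The value $\psi=2$ is called the \emph{canonical case} in \cite{CDEST}.

\subsection{Our contributions and discussion of our results}

The algorithm of \cite{CDEST} returns a feasible solution of cost at most $5\max\{R^*,R_m\}$. In Section \ref{sec:str} we identify a condition on a set of centers that guarantees a fair assignment, and in Section \ref{sec:alg} we show how to meet it with no more centers than the optimum uses. This gives our main result.

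\begin{theorem}\label{thm:main}
Let $\alpha\ge2$ and $M^*=\max\{R^*,R_m\}$. For each of \prob-PP and \prob-AG, a deterministic polynomial-time algorithm finds a feasible solution of cost at most
\[
\max\Big\{\frac{\alpha}{\alpha-1}(R^*+M^*),\ 2R^*+M^*\Big\}.
\]
In particular, the cost is at most $2R^*+2M^*\le4M^*$, and also at most $\max\{3,\frac{2\alpha}{\alpha-1}\}\cdot M^*$.
\end{theorem}

Under Assumption \ref{asm} with $\psi\ge1$, the approximation ratio therefore drops from $5\psi$ to at most $2\psi+2$. The algorithm is combinatorial. It is slower than that of \cite{CDEST}, because it enumerates sets of up to five centers and tests each with the assignment procedure of Section \ref{sec:assign}.

In Section \ref{sec:hard} we prove the matching lower bound.

\begin{theorem}\label{thm:hard}
Fix $\alpha\ge2$ and $\gamma<\frac{2\alpha}{\alpha-1}$. For both \prob-PP and \prob-AG, it is NP-hard to find a feasible solution of cost at most $\gamma\max\{R^*,R_m\}$. This holds even if $|\Sim_j|\le1$ for all $j$ and Assumption \ref{asm} holds with $\psi=1$, so that $\max\{R^*,R_m\}=R^*$.
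\end{theorem}

Thus the best constant is $2\alpha/(\alpha-1)$ for every $\alpha\in[2,3]$. It equals $4$ at $\alpha=2$, which is the strongest fairness requirement that can always be met. The same reduction shows that the ratio has to grow linearly with $\psi$. Hence, without Assumption \ref{asm}, no constant-factor approximation exists unless P$=$NP.

\begin{theorem}\label{thm:psi}
Fix $\alpha\ge2$ and a rational $\psi\ge1$. Under Assumption \ref{asm}, both \prob-PP and \prob-AG are NP-hard to approximate within a factor of $\psi+1$.
\end{theorem}

Table \ref{tab} lists the resulting ratios. We do not determine the exact ratio when $\alpha>3$, or when $\psi>1$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{Algorithm} & \multicolumn{2}{c}{NP-hard below}\\
Setting & \cite{CDEST} & This paper & \cite{CDEST} & This paper\\
\midrule
$\psi=1$, $\alpha=2$ & $5$ & $4$ & $2$ & $4$\\
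$\psi=1$, $2\le\alpha\le3$ & $5$ & $2\alpha/(\alpha-1)$ & $2$ & $2\alpha/(\alpha-1)$\\
$\psi=1$, $\alpha>3$ & $5$ & $3$ & $2$ & $2\alpha/(\alpha-1)$\\
$\psi=2$, $\alpha=2$ & $10$ & $6$ & $2$ & $4$\\
$\psi\ge1$, $\alpha\ge2$ & $5\psi$ & $2\psi+2$ & $2$ & $\psi+1$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios under Assumption \ref{asm}.}\label{tab}
\end{table}

\subsection{Related work}

Fair clustering was first studied for demographic groups \cite{Chierichetti}. The individual viewpoint goes back to Dwork et al.\ \cite{Dwork}, and it is applied to clustering in \cite{Anderson,Brubach}, where similar points should receive similar random assignments. Another line of work gives each point its own radius within which a center must open \cite{Jung,MV,VY,Ebbens}. None of these models compares the assignment distances of two points.

The closest work is \cite{CDEST}, and we know of no later improvement to its upper or lower bound. We borrow three things from it: the two-center solution of Lemma \ref{lem:diam}, the iterative assignment procedure, and the idea of solving isolated parts of the instance by enumeration. Like that paper, we use the threshold method of Hochbaum and Shmoys \cite{HS}, and we grow a tree of well-separated points, called monarchs, in the manner of Khuller and Sussmann \cite{KS}. The difference lies in where centers are opened. Outside the isolated parts, \cite{CDEST} opens the monarchs themselves. We use them to count centers, and open the centers in connected groups at other locations. The way we split the tree is related to the classical partitions of a tree into large pieces of small radius \cite{MM,KP}.

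Ordinary $k$-center has approximation threshold $2$ \cite{Gonzalez,HS}. Hardness of $3-\epsilon$ is known for $k$-center with costs \cite{Chuzhoy}, and was recently extended to $k$-center with group quotas on the centers \cite{Thejaswi}. Those problems restrict where centers may open, while here every point may be a center. Our lower bound is a direct reduction from Set Cover and does not use these results.

\section{Structural properties of the problem}\label{sec:str}

Fix a number $R\ge0$, which will later be a guess for $R^*$, and define
\[
M=\max\{R,R_m\},\quad s=R+M,\quad U=\max\Big\{\frac{\alpha s}{\alpha-1},\ s+R\Big\},\quad r=U-2R,\quad \lambda=\frac{M}{\alpha-1}.
\]
The value $U$ is the cost we aim for. It is non-decreasing in $R$, and at $R=R^*$ it is the bound of Theorem \ref{thm:main}.

\begin{observation}\label{obs:par}
We have $\lambda\le M\le s$, $\ M\le r\le U$, $\ 2\lambda\le r$, $\ \lambda\le U-s$, and $U\le\alpha(U-s)$.
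\end{observation}

\begin{proof}
The first two claims follow from $\alpha\ge2$ and $U\ge2R+M$. The last two follow from $U\ge\alpha s/(\alpha-1)$. Finally, $R\le M$ gives
\[
r\ge\frac{\alpha(R+M)}{\alpha-1}-2R=\frac{\alpha M-(\alpha-2)R}{\alpha-1}\ge\frac{2M}{\alpha-1}=2\lambda.\qedhere
\]
\end{proof}

A \emph{component} is a connected component of the graph on $\C$ that joins points at distance at most $M$. Since $M\ge R_m$, the set $\Sim_j$ lies in the component of $j$. It therefore makes sense to speak of a fair solution for a single component $K$. We require its centers to lie in $K$.

Fix a component $K$, and let $H$ be the graph on $K$ that joins points at distance at most $s$. This graph is connected. We call its edges \emph{steps}. A \emph{run} is a non-empty set $Q\subseteq K$ that induces a connected subgraph of $H$. A run $Q$ is \emph{wide} if there is no $y\in K$ with $d(y,c)<\lambda$ for all $c\in Q$. The triangle inequality gives a simple criterion.

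\begin{observation}\label{obs:wide}
A run is wide if it contains two points at distance at least $2\lambda$, and in particular if it contains two points at distance greater than $r$.
\end{observation}

The next lemma is the reason for these definitions. Wideness ensures that every point has a center that is not too close to it. Connectivity ensures that such a center can also be found not too far away.

\begin{lemma}\label{lem:runs}
Let $Q_1,\dots,Q_t$ be wide runs, and suppose that every point of $K$ is within distance $U$ of $S=\bigcup_iQ_i$. Then we can efficiently find an assignment $\phi:K\to S$ of cost at most $U$ that satisfies (\ref{PP}), and hence also (\ref{AG}).
\end{lemma}

\begin{proof}
Consider first a single wide run $Q$. For $j\in K$ put $d(j,Q)=\min_{c\in Q}d(j,c)$ and
\[
f_Q(j)=\begin{cases}
\max\{d(j,c):c\in Q,\ d(j,c)\le U\}&\text{if }d(j,Q)\le U,\\
d(j,Q)&\text{otherwise.}
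\end{cases}
\]
We claim that $f_Q(j)\le\alpha f_Q(j')$ whenever $d(j,j')\le M$. Recall that $M=(\alpha-1)\lambda$.
\begin{itemize}
\item Suppose that all of $Q$ is within distance $U$ of $j'$. Then $f_Q(j')=\max_{c\in Q}d(j',c)$, which is at least $\lambda$ because $Q$ is wide. Hence
\[
f_Q(j)\le\max_{c\in Q}d(j,c)\le f_Q(j')+M\le\alpha f_Q(j').
\]
\item Suppose that some point of $Q$ is farther than $U$ from $j'$. We first show that $f_Q(j')>U-s$. This is clear if $d(j',Q)>U$. Otherwise, since $Q$ is connected, there are $c,c'\in Q$ with $d(c,c')\le s$ and $d(j',c)\le U<d(j',c')$, and then $f_Q(j')\ge d(j',c)>U-s$.

If $f_Q(j)\le U$, the claim follows from $U\le\alpha(U-s)$. If $f_Q(j)>U$, then $f_Q(j')>U-s\ge\lambda$ gives
\[
f_Q(j)=d(j,Q)\le d(j',Q)+M\le f_Q(j')+M\le\alpha f_Q(j').
\]
\end{itemize}
Now let $f(j)=\min_if_{Q_i}(j)$. This is the distance from $j$ to some point of $S$, which we take as $\phi(j)$. Since some run is within distance $U$ of $j$, we have $f(j)\le U$. Given $j'\in\Sim_j$, choose $i$ with $f(j')=f_{Q_i}(j')$. Then $f(j)\le f_{Q_i}(j)\le\alpha f_{Q_i}(j')=\alpha f(j')$.
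\end{proof}

We also need the following fact.

\begin{lemma}[\cite{CDEST}]\label{lem:diam}
A component of diameter $D$ has a fair solution with at most two centers and cost at most $D$.
\end{lemma}

\begin{proof}
Open two points at distance $D$, and send every point to the farther of them. All assignment distances lie in $[D/2,D]$.
\end{proof}

Call $K$ \emph{small} if it has a fair solution with at most five centers and cost at most $U$. Otherwise call it \emph{large}. Small components can be solved by enumeration, and large ones contain short wide runs everywhere.

\begin{lemma}\label{lem:four}
If $K$ is large, then for every $y\in K$ we can efficiently find a wide run that contains $y$ and has at most four points.
\end{lemma}

\begin{proof}
Suppose that some $z$ is at graph distance exactly three from $y$ in $H$. A shortest path from $y$ to $z$ is a run with four points. It is wide, because a point within distance $\lambda\le s$ of both $y$ and $z$ would connect them in two steps.

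We may thus assume that all of $K$ is within two steps of $y$. If $d(y,z)\ge2\lambda$ for some $z\in K$, then a shortest path in $H$ from $y$ to $z$ is a wide run with at most three points.

In the remaining case all of $K$ is within distance $2\lambda\le U$ of $y$, and we derive a contradiction. Since $K$ is large, Lemma \ref{lem:diam} gives $z_1,z_2\in K$ with $d(z_1,z_2)>U\ge2\lambda$. Shortest paths in $H$ from $y$ to $z_1$ and to $z_2$ together form a wide run with at most five points. Lemma \ref{lem:runs}, applied to this run alone, shows that $K$ is small.
\end{proof}

\section{Approximation algorithms for \prob-PP and \prob-AG}\label{sec:alg}

We keep the notation of Section \ref{sec:str} and fix a large component $K$. By Lemma \ref{lem:runs}, it suffices to find wide runs that come within distance $U$ of every point of $K$. When $R\ge R^*$, their total size must not exceed the number of centers that an optimal solution opens in $K$.

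We start with a lower bound on that number. Two points $j,p\in K$ \emph{conflict} if some $a\in K$, possibly equal to one of them, satisfies $d(j,a)\le R$ and $d(a,p)\le R$. Algorithm \ref{alg:tree} selects pairwise non-conflicting \emph{monarchs} and connects them in a tree $\widehat T$. Each node of $\widehat T$ is located at a point of $K$, and distinct nodes may have the same location. When we measure distances or form runs, a node stands for its location.

\begin{algorithm}[h]
Let $\widehat T$ consist of one monarch, located at an arbitrary point of $K$\;
\While{some point of $K$ conflicts with no monarch}{
Find $b,p'\in K$ with $d(b,p')\le M$, where $b$ conflicts with a monarch $p$ and $p'$ conflicts with no monarch\;
Find $a\in K$ with $d(p,a)\le R$ and $d(a,b)\le R$\;
Create new nodes at $a$, $b$ and $p'$, add the path $p,a,b,p'$ to $\widehat T$, and make $p'$ a monarch\;
}
\While{there are fewer than four monarchs}{
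Attach to the first monarch $p$ a path of three new nodes, all located at $p$, and make the last of them a (dummy) monarch\;
}
\caption{Building the tree of monarchs}\label{alg:tree}
\end{algorithm}

The pair $b,p'$ exists because $K$ is connected by edges of length at most $M$. Every point conflicts with itself, so the first loop has fewer than $|K|$ iterations. Let $P$ be the final set of monarchs. The tree $\widehat T$ is a subdivision of a tree $T$ on $P$, in which each edge of $T$ becomes a path of three edges. We call the edges of $\widehat T$ \emph{hops}.

\begin{observation}\label{obs:near}
Every point of $K$ conflicts with a monarch, and so is within distance $2R$ of it.
\end{observation}

\begin{observation}\label{obs:hops}
Nodes one hop apart are within distance $M$, and nodes two hops apart are within distance $s$. Hence nodes at most $2i$ hops apart are at most $i$ steps apart.
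\end{observation}

Indeed, a hop longer than $R$ must be the last hop $bp'$ of some iteration, and no two such hops share a node.

\begin{lemma}\label{lem:count}
Let $R\ge R^*$ and let $(S^*,\phi^*)$ be an optimal solution. Its restriction to any component is a fair solution for that component, of cost at most $U$. For the large component $K$ we have $|P|\le|S^*\cap K|$.
\end{lemma}

\begin{proof}
The first claim holds because $d(j,\phi^*(j))\le R\le M\le U$ for all $j$. Since $K$ is large, it follows that $|S^*\cap K|\ge6$. If there are dummy monarchs, then $|P|=4$ and we are done. Otherwise no two monarchs conflict, so $\phi^*$ maps them to distinct points of $S^*\cap K$.
\end{proof}

We say that a point \emph{covers} a monarch if their distance is at most $r$. To \emph{settle} a set $A\subseteq P$ means to find wide runs of total size at most $|A|$ such that every monarch of $A$ is covered by a point of one of them. If disjoint sets are settled, then so is their union. Our goal is to settle $P$, and we begin with the stars of $T$.

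\begin{lemma}\label{lem:star}
Let $A=\{p,p_1,\dots,p_t\}$, where $t\ge1$ and each $p_i$ is adjacent to $p$ in $T$. Let $p,a_i,b_i,p_i$ be the path from $p$ to $p_i$ in $\widehat T$. We can efficiently either settle $A$, or find $y\in\{a_1,b_1\}$ that covers every monarch of $A$ and is within two steps of each of them.
\end{lemma}

\begin{proof}
We first either settle $A$ or choose nodes $g_i\in\{a_i,b_i\}$ such that
\begin{equation}\label{eq:gates}
d(g_i,g_l)\le s\ \text{ for all }i,l,\qquad g_i\text{ covers }p_i\ \text{ for all }i,\qquad g_1\text{ covers }p.
\end{equation}
\begin{itemize}
\item If $s\le r$, take $g_i=a_i$. Every pair in (\ref{eq:gates}) is at most two hops apart, so Observation \ref{obs:hops} applies.
\item If $s>r$, consider the run $\{p,b_1,\dots,b_t\}$. Each $b_i$ covers $p_i$, since $M\le r$. If the run is wide, it settles $A$. Otherwise its pairwise distances are less than $2\lambda\le r<s$, and $g_i=b_i$ satisfies (\ref{eq:gates}).
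\end{itemize}
Let $y=g_1$. It is within one step of $p$, and within two steps of each $p_i$, by way of $g_i$. If $y$ covers all of $A$, we return it. Otherwise $d(y,p_i)>r$ for some $i$. Then $\{g_1,\dots,g_t,p_i\}$ is a run with at most $t+1=|A|$ points, and it covers $A$. It is wide by Observation \ref{obs:wide}, so it settles $A$.
\end{proof}

A subtree with at most three monarchs may be unable to pay for a wide run of its own. We next show that it can then pay for a connection to any neighboring monarch.

\begin{lemma}\label{lem:branch}
Let $B$ be the vertex set of a subtree of $T$ with $1\le|B|\le3$, and let $p\notin B$ be adjacent in $T$ to some $q\in B$. We can efficiently either settle $B$, or find a point $y_B$ such that
\begin{itemize}
\item[(i)] $y_B$ covers every monarch of $B$;
\item[(ii)] $y_B$ is within $|B|$ steps of $p$;
\item[(iii)] $y_B$ is within $\max\{1,|B|-1\}$ steps of every monarch of $B$.
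\end{itemize}
We call such a point an \emph{anchor} of $B$ toward $p$.
\end{lemma}

\begin{proof}
We use Observation \ref{obs:hops} and the inequality $M\le r$ in each case.
\begin{itemize}
\item $B=\{q\}$. The node that is two hops from $p$ and one hop from $q$ is an anchor.
\item $B=\{q,m\}$. Let $q,a,b,m$ be the path in $\widehat T$. The node $a$ covers $q$, is within one step of both $q$ and $m$, and is four hops from $p$. If $d(a,m)\le r$, then $a$ is an anchor. Otherwise $\{a,m\}$ is a wide run, and it settles $B$.
\item $|B|=3$. Then $B$ is a star with two leaves. Number the leaves so that the edge to the first one is incident to $q$, and apply Lemma \ref{lem:star}. If this does not settle $B$, it gives a node $y$ satisfying (i) and (iii). This node is at most two hops from $q$, and so at most five hops from $p$, which proves (ii).\qedhere
\end{itemize}
\end{proof}

We can now prove the main lemma of the analysis.

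\begin{lemma}\label{lem:settle}
If $A$ is the vertex set of a subtree of $T$ and $|A|\ge4$, then we can settle $A$ in polynomial time.
\end{lemma}

\begin{proof}
Note first that
\begin{equation}\label{eq:single}
\text{if a single point $y\in K$ covers all of $A$, then we can settle $A$.}
\end{equation}
This is because the run given by Lemma \ref{lem:four} contains $y$ and has at most $4\le|A|$ points.

We use induction on $|A|$. For an edge $pq$ of the subtree, let $B(p,q)$ be the part of $A$ that contains $q$ once this edge is deleted. Call this part \emph{good} if it has at least four monarchs, or if the procedure of Lemma \ref{lem:branch} settles it. A part $B(p,q)$ that is not good has at most three monarchs and an anchor toward $p$.

If both sides of some edge are good, we settle each side, by induction where necessary, and are done. Otherwise orient every edge away from a side that is not good. An oriented tree has a vertex $p$ with no outgoing edge. Let $B_1,\dots,B_t$ be the parts into which $A$ falls when $p$ is deleted. None of them is good, so each $B_i$ has an anchor $y_i$ toward $p$.

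If every $B_i$ is a single monarch, then $A$ is a star, and Lemma \ref{lem:star} together with (\ref{eq:single}) settles it. We may therefore assume that
\begin{equation}\label{eq:spare}
\sum_{i=1}^t(|B_i|-1)\ge1.
\end{equation}

Let $Q$ be the union of shortest paths in $H$ from $p$ to $y_1,\dots,y_t$. By (ii), this is a run with at most $1+\sum_i|B_i|=|A|$ points. By (i), it covers $A$. If $Q$ is wide, we are done.

Otherwise there is a point $y\in K$ with $d(y,c)<\lambda$ for all $c\in Q$. As $\lambda\le\min\{r,s\}$, the point $y$ covers $p$ and is within one step of every anchor. If $y$ covers all of $A$, we apply (\ref{eq:single}). If not, there are an index $l$ and a monarch $m\in B_l$ with $d(y,m)>r$. Let $Q'$ consist of $y$, the anchors $y_1,\dots,y_t$, and a shortest path in $H$ from $y_l$ to $m$. Then $Q'$ is a run that covers $A$. It contains $y$ and $m$, so it is wide by Observation \ref{obs:wide}. By (iii) and (\ref{eq:spare}),
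\[
|Q'|\le1+t+\max\{1,|B_l|-1\}\le1+t+\sum_{i=1}^t(|B_i|-1)=|A|.
\]
Thus $Q'$ settles $A$.

Wideness is tested by trying every $y\in K$. The recursion splits $A$ into disjoint parts, so it makes at most $|A|$ calls, each taking polynomial time.
\end{proof}

Algorithm \ref{alg:main} gives the complete procedure for one value of $R$.

\begin{algorithm}[h]
\For{every component $K$}{
For every non-empty $S\subseteq K$ with $|S|\le5$, use Lemma \ref{lem:assign} to test for a fair assignment $K\to S$ of cost at most $U$\;
\eIf{some set passes the test}{
Use a smallest such set, with its assignment\;
}{
Run Algorithm \ref{alg:tree}, and settle $P$ by Lemma \ref{lem:settle}\;
Open all points of the resulting runs, and assign $K$ by Lemma \ref{lem:runs}\;
}
}
Return the combined solution if it has at most $k$ centers, and reject $R$ otherwise\;
\caption{Solving the problem for a guess $R$}\label{alg:main}
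\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Some set passes the test exactly when $K$ is small. In a large component, every point is within distance $2R$ of a monarch by Observation \ref{obs:near}, and every monarch is within distance $r=U-2R$ of a run. So Lemma \ref{lem:runs} applies. Hence any solution returned by Algorithm \ref{alg:main} is feasible and has cost at most $U$.

Suppose that $R\ge R^*$. We claim that we open at most $|S^*\cap K|$ centers in each component $K$. If $K$ is large, we open at most $|P|$, and the claim is Lemma \ref{lem:count}. If $K$ is small, we open at most five, which suffices when $|S^*\cap K|>5$. When $|S^*\cap K|\le5$, the set $S^*\cap K$ passes the test by Lemma \ref{lem:count}, and our set is no larger. Summing over components shows that $R$ is not rejected.

The value $R^*$ is one of the at most $|\C|^2$ numbers $d(j,j')$, including $0$. We try them in increasing order and stop at the first one that is not rejected. This guess is at most $R^*$, and $U$ is non-decreasing in $R$, which proves the main bound. The two simpler bounds follow from $\alpha/(\alpha-1)\le2$ and $R^*\le M^*$.
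\end{proof}

\section{Solving the assignment problem}\label{sec:assign}

It remains to supply the test used in Algorithm \ref{alg:main}. The method is that of \cite[Section 4]{CDEST}, where it is stated for the optimal set of centers. We need it for an arbitrary set, so we include the short proof.

\begin{lemma}\label{lem:assign}
Given a component $K$, a set $S\subseteq K$ and a bound $U$, we can in polynomial time find a fair assignment $K\to S$ of cost at most $U$, or determine that none exists. This holds for each of the constraints (\ref{PP}) and (\ref{AG}).
\end{lemma}

\begin{proof}
Assign each point to its farthest center among those within distance $U$. While the constraint of some point $j$ is violated, move $j$ to the farthest center that is strictly closer to it than its current one. If a required center does not exist, at the start or later, report failure. There are at most $|K||S|$ moves, and if no failure occurs the final assignment is as desired.

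Suppose that a fair assignment of cost at most $U$ exists, with distances $g$. We show that the current distances $f$ always satisfy $f\ge g$, and that no failure occurs. This is true at the start. Let $F_j(f)$ be the right-hand side of the constraint of $j$, which is non-decreasing in each coordinate of $f$. When $j$ is to be moved, we have $f(j)>F_j(f)\ge F_j(g)\ge g(j)$. So the center at distance $g(j)$ is available for the move, and $f(j)\ge g(j)$ still holds afterwards.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}

We reduce from Set Cover, and attach a gadget to every element. If a set containing the element is opened, one center inside the gadget will achieve cost $1$. If not, the fairness constraints will force either a second center or a large cost.

A \emph{gadget} is a finite connected graph $\Gamma$ with positive rational edge lengths and shortest-path metric $d$. It comes with a root $w$ and with similarity sets $\Sim_j\subseteq\Gamma\setminus\{j\}$ of size at most one. We write $j\to j'$ for $\Sim_j=\{j'\}$. Under either constraint, a function $f:\Gamma\to\mathbb R_{\ge0}$ is fair exactly when $f(j)\le\alpha f(j')$ for all $j\to j'$. We say that $j$ is \emph{far} under $f$ if $f(j)\ge2+d(j,w)$. For $\Lambda>1$, we call $\Gamma$ a \emph{$\Lambda$-gadget} if the following hold.
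\begin{itemize}
\item[(G1)] There is a point $v\ne w$ such that the function given by $f(w)=1$ and $f(j)=d(j,v)$ for $j\neq w$ is fair and at most $1$.
\item[(G2)] There are distinct points $x,x'\neq w$, each at distance at least $1$ from every other point of $\Gamma$, with $1+d(w,x)\ge\Lambda$.
\item[(G3)] Let $c\in\Gamma$, and let $f$ be a fair function under which every $j$ either is far or has $f(j)=d(j,c)$. Then $\max_jf(j)\ge\Lambda$.
\end{itemize}

\begin{lemma}\label{lem:red}
Suppose that there is a $\Lambda$-gadget in which $d(j,j')\le\psi$ for all $j\to j'$. Then it is NP-hard to distinguish $R^*=1$ from $R^*\ge\Lambda$, even on instances with $R_m\le\psi$, $R^*_{unf}\ge1$ and $|\Sim_j|\le1$ for all $j$.
\end{lemma}

\begin{proof}
Consider a Set Cover instance with universe $E$, family $\mathcal F$ and budget $\kappa$. We may assume that $\mathcal F$ covers $E$ and that $1\le\kappa\le|E|$. Create one point for each set of $\mathcal F$, with an empty similarity set, and join these points pairwise by edges of length $1$. For each $e\in E$, create a copy $\Gamma_e$ of the gadget, and join its root $w_e$ by edges of length $1$ to the sets that contain $e$. Take the shortest-path metric and put $k=|E|+\kappa$.

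Every path leaving $\Gamma_e$ passes through $w_e$, so distances inside each copy are unchanged, and $R_m\le\psi$. By (G2), a solution of cost less than $1$, fair or not, must open $x$ and $x'$ in every copy, along with a third center in that copy for the root. Since $3|E|>k$, we get $R^*\ge R^*_{unf}\ge1$.

Suppose that at most $\kappa$ sets cover $E$. Open these sets, and the point $v$ of each copy. Assign every set to an open set, every root $w_e$ to an open set containing $e$, and all other points of $\Gamma_e$ to its copy of $v$. By (G1), this is feasible and has cost $1$.

Conversely, consider a feasible solution of cost less than $\Lambda$. Every copy $\Gamma_e$ contains a center, because all points outside it are at distance at least $1+d(w,x)\ge\Lambda$ from its point $x$. Let $\mathcal F'$ be the family of open sets, and let $E'$ be the set of elements that $\mathcal F'$ does not cover. For $e\in E'$, every center outside $\Gamma_e$ is at distance at least $2$ from $w_e$. So any point of $\Gamma_e$ assigned to an outside center is far, and (G3) shows that $\Gamma_e$ contains at least two centers. Counting centers gives
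\[
|\mathcal F'|+|E|+|E'|\le k=|E|+\kappa.
\]
Adding to $\mathcal F'$ one set for each element of $E'$ yields a cover of size at most $\kappa$.
\end{proof}

One remark will be used several times in verifying (G3).

\begin{observation}\label{obs:zero}
In the setting of (G3), if $j\to c$ for some $j$, then $c$ is far. Indeed, $j\ne c$ implies $f(j)>0$, and therefore $f(c)>0=d(c,c)$.
\end{observation}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Since $2\alpha/(\alpha-1)=2+2/(\alpha-1)$, we can choose a rational $\delta$ with
\[
\frac1\alpha\le\delta<\frac1{\alpha-1}\qquad\text{and}\qquad\Lambda:=2+2\delta>\gamma.
\]
Then $\delta<1$ and $\alpha\delta<1+\delta$. Also $\Lambda<4$, and $\Lambda<3$ if $\alpha\ge3$. Choose a positive integer $N$ with $\delta/N<1-(\alpha-1)\delta$, and put $\ell_i=\delta+i\delta/N$ for $0\le i\le N$. Thus $\ell_0=\delta$ and $\ell_N=2\delta$. For $i<N$ we have
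\begin{equation}\label{eq:chain}
\alpha\ell_{i+1}=\ell_i+\frac\delta N+(\alpha-1)\ell_{i+1}\le\ell_i+\frac\delta N+2(\alpha-1)\delta<\ell_i+2.
\end{equation}

The gadget has points $w,u,v,x,x',z_0,\dots,z_N$ and the following edges:
\begin{itemize}
\item a path $w,z_0,\dots,z_N,v$ of total length $1+\delta$, on which $z_i$ lies at distance $\ell_i$ from $w$;
\item an edge $wu$ of length $1$ and an edge $uv$ of length $\delta$;
\item edges $ux'$, $vx'$, $vx$ and $xx'$, all of length $1$.
\end{itemize}
The distances to $w$ and to $v$ are as follows.
\[
\begin{array}{c|cccccc}
j&w&u&v&x'&x&z_i\\\hline
d(j,w)&0&1&1+\delta&2&2+\delta&\ell_i\\
d(j,v)&1+\delta&\delta&0&1&1&1+\delta-\ell_i
\end{array}
\]
The non-empty similarity sets are given by the two chains
\[
w\to u\to x'\to x\qquad\text{and}\qquad v\to z_0\to z_1\to\dots\to z_N.
\]
Each arrow joins points at distance at most $1$.

The function $f$ of (G1) is at most $1$, by the table. On the first chain it takes the values $1,\delta,1,1$, which are fair because $\alpha\delta\ge1$. On the second chain $f(v)=0$, and $f(z_i)=f(z_{i+1})+\delta/N\le2f(z_{i+1})$ because $\delta/N<1-\delta\le f(z_{i+1})$. This proves (G1). Property (G2) holds because all edges at $x$ and $x'$ have length $1$, and $1+d(w,x)=3+\delta\ge\Lambda$.

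For (G3) we distinguish cases according to $c$.
\begin{itemize}
\item $c\in\{x,x'\}$. By Observation \ref{obs:zero}, $c$ is far, so $f(c)\ge4>\Lambda$.

\item $c\in\{u,v\}$. We first show that $u$ is far. For $c=u$ this is Observation \ref{obs:zero}. For $c=v$ we have $f(w)\ge\min\{2,1+\delta\}>\alpha\delta$, so $f(u)>\delta=d(u,c)$, and again $u$ is far. Hence $f(u)\ge3$, which suffices if $\alpha\ge3$. If $\alpha<3$, then $f(x')\ge3/\alpha>1=d(x',c)$. So $x'$ is far, and $f(x')\ge4>\Lambda$.

\item $c\in\{w,z_0,\dots,z_N\}$. If $c=z_h$, then $z_h$ is far by Observation \ref{obs:zero}. If $c=w$, then $f(v)\ge1+\delta>\alpha\delta$, so $f(z_0)>\delta=d(z_0,c)$ and $z_0$ is far; in this case put $h=0$. Now suppose that $z_i$ is far, where $h\le i<N$. By (\ref{eq:chain}),
\[
f(z_{i+1})\ge\frac{2+\ell_i}{\alpha}>\ell_{i+1}\ge d(z_{i+1},c),
\]
so $z_{i+1}$ is far as well. By induction $z_N$ is far, and $f(z_N)\ge2+2\delta=\Lambda$.
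\end{itemize}

Lemma \ref{lem:red} now applies with $\psi=1$, and its instances satisfy $R_m\le1\le R^*_{unf}$. When $R^*=1$, an algorithm with guarantee $\gamma\max\{R^*,R_m\}$ returns a feasible solution of cost at most $\gamma<\Lambda$. It therefore distinguishes the two cases of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:psi}]
Take the gadget above with $\delta=1/\alpha$. Delete the points $z_i$ and the second chain of arrows, and change the length of $wu$ to $\psi$. The distances from $w$ to $u,v,x',x$ become $\psi$, $\psi+\delta$, $\psi+1$, $\psi+1+\delta$, and each arrow joins points at distance at most $\psi$.

Put $\Lambda=\psi+1+\delta$. Properties (G1) and (G2) hold as before, and we check (G3). If $c=w$, then $f(x)\ge d(x,w)=\Lambda$. If $c\in\{u,x',x\}$, then $c$ is far by Observation \ref{obs:zero}, so $f(c)\ge\psi+2>\Lambda$. If $c=v$, then $f(w)\ge\min\{2,\psi+\delta\}>1=\alpha\delta$. Hence $f(u)>\delta=d(u,c)$, so $u$ is far and $f(u)\ge\psi+2>\Lambda$.

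The instances of Lemma \ref{lem:red} satisfy $R_m\le\psi\le\psi R^*_{unf}$. Since $\Lambda>\psi+1$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Anderson} N. Anderson, S. K. Bera, S. Das and Y. Liu. Distributional individual fairness in clustering. arXiv:2006.12589, 2020.
\bibitem{Brubach} B. Brubach, D. Chakrabarti, J. P. Dickerson, S. Khuller, A. Srinivasan and L. Tsepenekas. A pairwise fair and community-preserving approach to $k$-center clustering. ICML, 2020.
\bibitem{CDEST} D. Chakrabarti, J. P. Dickerson, S. A. Esmaeili, A. Srinivasan and L. Tsepenekas. A new notion of individually fair clustering: $\alpha$-equitable $k$-center. AISTATS, PMLR 151:6387--6408, 2022. arXiv:2106.05423.
\bibitem{Chierichetti} F. Chierichetti, R. Kumar, S. Lattanzi and S. Vassilvitskii. Fair clustering through fairlets. NeurIPS, 2017.
\bibitem{Chuzhoy} J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. \emph{Journal of the ACM} 52, 2005.
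\bibitem{Dwork} C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. ITCS, 2012.
\bibitem{Ebbens} M. Ebbens, N. Funk, J. H\"ockendorff, C. Sohler and V. Weil. A subquadratic time approximation algorithm for individually fair $k$-center. arXiv:2412.04943, 2024.
\bibitem{Gonzalez} T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38, 1985.
\bibitem{HS} D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM} 33, 1986.
\bibitem{Jung} C. Jung, S. Kannan and N. Lutz. Service in your neighborhood: fairness in center location. FORC, 2020.
\bibitem{KS} S. Khuller and Y. J. Sussmann. The capacitated $K$-center problem. \emph{SIAM Journal on Discrete Mathematics} 13, 2000.
\bibitem{KP} S. Kutten and D. Peleg. Fast distributed construction of small $k$-dominating sets and applications. \emph{Journal of Algorithms} 28, 1998.
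\bibitem{MV} S. Mahabadi and A. Vakilian. Individual fairness for $k$-clustering. ICML, 2020.
\bibitem{MM} A. Meir and J. W. Moon. Relations between packing and covering numbers of a tree. \emph{Pacific Journal of Mathematics} 61, 1975.
\bibitem{Thejaswi} S. Thejaswi. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688, 2026.
\bibitem{VY} A. Vakilian and M. Yal\c{c}{\i}ner. Improved approximation algorithms for individually fair clustering. arXiv:2106.14043, 2021.
\end{thebibliography}

\end{document}
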